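# Exact Structure Learning for Labeled DAGs Takes Doubly Exponential Time under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Labeled directed acyclic graphs (LDAGs) add context-specific independencies to Bayesian networks. The known exact score-based method for them searches a space that is doubly exponential in the number of parents. We show that, under the exponential time hypothesis (ETH), doubly exponential time is unavoidable. A BIC-optimal LDAG over $n$ binary variables, with unrestricted parent sets, cannot be found from $N$ records in time $2^{o(2^n/n)}\mathrm{poly}(N)$, even if the causal order is given. Time $2^{O(2^n)}\mathrm{poly}(N)$ suffices. Under randomized ETH, a doubly exponential bound holds even for independent samples of size $2^{O(n)}$ from networks with at most ten parameters per node, all in $[0.05,0.95]$. For any fixed exponential sample budget and a small enough positivity constant, such a bound also holds for learners that may return $2^{(1-\varepsilon)n}$ parameters at KL-divergence $2^{-\varepsilon n}$. Under the same conditions it holds for estimating certain causal effects that exhaustive search recovers from $n^34^n$ samples.

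**Keywords:** Bayesian networks; context-specific independence; structure learning; computational complexity; exponential time hypothesis.

## 1. Introduction

A context-specific independence (CSI) is an independence that holds for particular values of the conditioning variables (Boutilier et al., 1996). In a Bayesian network, it appears as equal rows in a conditional probability table (CPT). The LDAGs of Pensar et al. (2015) record such equalities as labels on the edges, so that a node can have many parents and few parameters.

Hyttinen et al. (2018) gave the first exact score-based method for LDAGs. Its bottleneck is the search for the best labels of a single CPT, which they could carry out for at most four parents. On the Alarm network, their local scores took seven hours and the subsequent DAG search took less than ten seconds.

There is good reason to hope for a much faster algorithm. LDAGs contain the networks with tree-structured CPTs, and are contained in the networks whose CPT rows may be tied arbitrarily. For binary variables, both of these classes can be scored exactly in time polynomial in the size of the table (Talvitie et al., 2019; Leonelli, 2026). In both, an optimal network on $n$ variables is therefore found in time $2^{O(n)}\mathrm{poly}(N)$.

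In this paper, we show that under standard complexity assumptions the class in between needs doubly exponential time. All our results concern binary variables and place no bound on the number of parents.

1. Finding the best labels of one CPT is NP-hard, even when the data set is larger than the table. Under ETH, neither this task nor finding an optimal LDAG is possible in time $2^{o(2^n/n)}\mathrm{poly}(N)$. This is tight up to the factor $n$ in the exponent.
2. The difficulty persists for well-specified models. Under randomized ETH, time $2^{2^{3n/4}}\mathrm{poly}(N)$ does not suffice for maximizing BIC on samples from networks with at most ten parameters per node, all in $[0.05,0.95]$.
3. Giving up exact optimization does not remove the difficulty. Under randomized ETH, for any fixed exponential sample budget and a small enough positivity constant, we obtain doubly exponential bounds for finding any moderately compact and accurate LDAG, and for estimating certain causal effects by any method.

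Section 2 states the learning problem, and Section 3 gives the construction behind all the lower bounds. Exact learning is treated in Section 4 for arbitrary data and in Section 5 for sampled data. Section 6 considers other learners. Section 7 reviews related work and Section 8 concludes. The remaining proofs are in Appendix A.

## 2. Scoring Labeled DAGs

An LDAG is a DAG in which each edge $X\to Y$ carries a set of assignments to $pa(Y)\setminus X$, called its label. Each assignment in the label forces two rows of the CPT of $Y$ to be equal, namely the two that extend it.

Call two rows *adjacent* if they differ in one variable. Labels tie adjacent rows, so they partition the rows into *parts* that are connected in the hypercube. Conversely, every partition into connected sets is obtained by tying all adjacent rows within each part. Deleting the edges whose labels are full then gives a regular maximal LDAG with the same model. The possible local structures are thus exactly the *connected partitions*. Each part has one parameter, and $\dim G$ is the total number of parts in $G$.

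When $X$ is a sink, we regard its CPT as a table over all the other $n-1$ variables. Its parts remain connected. Any connected partition of this table can be substituted without creating a cycle.

Given $N$ records, the score of $G$ is its maximized log-likelihood minus $\lambda\dim G$. BIC has $\lambda=\frac12\ln N$, and AIC has $\lambda=1$. Let $\hat P$ be the empirical distribution and $Q_G$ a maximum likelihood network over $G$. Maximizing the score is the same as minimizing
$$\mathrm{cost}(G)=N\,\mathrm{KL}(\hat P\,\|\,Q_G)+\lambda\dim G. \tag{1}$$
For one node with a fixed parent set, the *local problem* is to minimize
$$\sum_r N_r\,\mathrm{KL}(\hat p_r\,\|\,q_r)+\lambda|\Pi| \tag{2}$$
over connected partitions $\Pi$. Here $N_r$ is the count of row $r$, $\hat p_r$ is the frequency of the value 1 in that row, and $q_r$ is the pooled frequency in its part. A divergence between two numbers refers to Bernoulli distributions. We often use Pinsker's inequality, $\mathrm{KL}(p\|q)\ge2(p-q)^2$.

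Let $\mathcal C(n,\delta)$ be the class of networks over LDAGs on $n$ binary variables in which every CPT has at most ten parts and all entries lie in $[\delta,1-\delta]$.

The time bounds rely on the following hypothesis, in the form given by the sparsification lemma (Impagliazzo et al., 2001).

**Assumption 1 (ETH)** *No deterministic algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$. Randomized ETH states the same for bounded-error randomized algorithms.*

## 3. Embedding a Formula in a CPT

We build a CPT in which each clause of a formula is a thin set of equal rows, called a wire. A wire costs one extra parameter unless it can be connected to a larger set of rows with the same probability. The connection must pass through a switch, which is a row about which the data say almost nothing. Choosing the parts of the switches then amounts to choosing a truth assignment.

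### 3.1 Blocks

Let $\varphi$ be a 3-CNF formula with $m$ clauses. For a variable $\xi$ with $o$ occurrences, introduce *elements* $\xi_i^+,\xi_i^-$ for $i=1,\dots,o$. Form three families of *blocks*:

1. one block per clause, in which the $i$th occurrence of $\xi$ is replaced by $\xi_i^+$ or $\xi_i^-$ according to its sign;
2. the blocks $\{\xi_i^+,\xi_i^-\}$;
3. the blocks $\{\xi_i^-,\xi_{i+1}^+\}$, with indices modulo $o$.

The blocks within each family are disjoint. A truth assignment to the elements *satisfies* a block of family 1 or 2 if the block contains a true element, and a block of family 3 if it contains a false one.

Suppose the blocks of $\xi$ in families 2 and 3 are satisfied. Then $\xi_{i+1}^+\Rightarrow\neg\xi_i^-\Rightarrow\xi_i^+$, so all $\xi_i^+$ agree and all $\xi_i^-$ take the opposite value. Hence the assignments satisfying all blocks correspond one-to-one to the solutions of $\varphi$. If each variable occurs at most $J$ times, an assignment violating $b$ blocks gives, through $\xi:=\xi_1^+$, an assignment violating at most $Jb$ clauses.

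There are at most $6m$ elements. We take the least $d$ with $2^{d-2}\ge6m$ and identify the elements with distinct points of $\{0,1\}^d$.

### 3.2 Wires

The $h$-dimensional hypercube has an induced path with $\Omega(2^h)$ vertices (Evdokimov, 1969). Put $T=6d+2$ and fix an induced path $\gamma_0,\dots,\gamma_T$ in $\{0,1\}^h$, where $h=\log_2d+O(1)$. Exhaustive search finds one in time $2^{O(d)}$. For $x\in\{0,1\}^d$, write $\bar x=(x,\mathrm{par}(x),0,0)$, where $\mathrm{par}$ denotes parity.

**Lemma 1 (Wires)** *For each family, one can compute in time $2^{O(d)}$ sets $W_b\subseteq\{0,1\}^h\times\{0,1\}^{d+3}$, one per block $b$, such that: 1) each $W_b$ is connected and has $O(d)$ points, 2) different sets are at Hamming distance at least two, and 3) the points of $W_b$ with first component $\gamma_0$ are exactly the points $(\gamma_0,\bar x)$ with $x\in b$.*

### 3.3 The Network

The network has parameters $L\ge1$, $0\le\delta\le1/20$ and $0<\Delta\le1/10$. Its last node $Y$ has rows
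$$(u,a,g,z,v)\in\{0,1\}^3\times\{0,1\}^5\times\{0,1\}^h\times\{0,1\}^{d+3}\times\{0,1\}^L,$$
so that $n=d+h+L+12$.

The coordinates of $u,a,g,z$ are independent fair coins. Given these, the coordinates of $v$ are independent. Each equals 1 with probability $\delta$ if $(u,a,g)=(000,0,\gamma_0)$, and with probability $1/2$ otherwise. A row with $(u,a,g)\ne(000,0,\gamma_0)$ has probability $2^{1-n}$, and we call it *ordinary*.

The *core* consists of the rows with $u=000$ and $v=1\cdots1$. Let $e_1,\dots,e_5$ be the unit vectors of $\{0,1\}^5$. Define three *guard regions* $U_1,U_2,U_3$ by $u=(*,0,1)$, $u=(1,*,0)$ and $u=(0,1,*)$. They partition the rows with $u\notin\{000,111\}$. Given an assignment $\alpha$ to the elements, color the rows as in Table 1.

| Rows | Location | Color |
|---|---|---|
| Switches | core, $a=0$, $g=\gamma_0$ | blue if $z=\bar x$ for a false element $x$, otherwise red |
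| Wire of block $b$ in family $j$ | core, $a=e_j$, $(g,z)\in W_b$ | red for $j=1,2$, blue for $j=3$ |
| Red plate | core, $a=e_4$, $g=\gamma_0$ | red |
| Blue plate | core, $a=e_5$, $g=\gamma_0$ | blue |
| Filler | all other rows with $u\in\{000,111\}$ | gray |
| Guards | $U_j$ | $(j,0)$ if $z_{2j-1}z_{2j}=00$; $(j,1)$ if $z_{2j-1}z_{2j}=11$; otherwise $(j,\text{parity of the row})$ |

Table 1: The rows of the CPT of $Y$. The switch of element $x$ is the one with $z=\bar x$.

The probability $\theta$ of $Y=1$ is $3/4$ in red rows and $3/4+\Delta$ in blue rows. Filler and guard rows form the *background*. Its seven colors receive the probabilities $p/40$ for the seven primes $p=2,3,5,7,11,13,17$. Call the resulting network $P_\alpha$.

Only the switches depend on $\alpha$. Each has probability $\rho2^{1-n}$, where $\rho=(2\delta)^L$, and no row is less probable. We write $P_0$ for the network with all switches red. It can be built from $\varphi$ in time $2^{O(n)}$.

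**Lemma 2** *A row outside the wire of $b$ and adjacent to it is either an ordinary background row or the switch of an element of $b$. If $\alpha$ satisfies all blocks, then $P_\alpha\in\mathcal C(n,\delta)$, over an LDAG of dimension $n+L+9\le2n$.*

### 3.4 Reading Off an Assignment

The guards make every variable other than $Y$ expensive as a sink.

**Lemma 3 (Guards)** *There is an absolute constant $c_0>0$ with the following property. For each variable $X\ne Y$, the table of $X$ given all other variables has a set $I_X$ of at least $2^{n-7}$ rows such that, whenever $r\in I_X$ and $r'$ is adjacent to $r$, both rows have probability at least $2^{-n}/5$ and $|P_\alpha(X=1|r)-P_\alpha(X=1|r')|\ge c_0$.*

If $Y$ is a sink of a network $Q$, the *decoded assignment* makes an element true exactly when the entry of $Q$ at its switch is below $3/4+\Delta/2$.

**Lemma 4 (Decoding)** *There is an absolute constant $C$ such that the following holds for $\Delta=1/10$. Let $Q$ be a network over any LDAG, and let $X$ be a sink of it with $D$ parts. Put*
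$$\kappa=\sum_rP_\alpha(r)\,\mathrm{KL}\big(P_\alpha(X|r)\,\|\,Q(X|r)\big),\qquad B=D+Cn2^n\kappa .$$
*If $B<2^{n-7}$, then $X=Y$ and the decoded assignment violates at most $B$ blocks.*

By the chain rule, $\kappa\le\mathrm{KL}(P_\alpha\|Q)$. So any compact and accurate LDAG reveals a good assignment.

## 4. Exact Score-based Learning

We first record an upper bound. Algorithm 1 applies the classical recursion over subsets (Jensen, 1969) to the local problem. There $c(S)$ denotes the contribution of a part $S$ to (2), including its penalty $\lambda$.

> **procedure** BESTLABELS
> Set $f(\emptyset):=0$.
> **for** each nonempty set $S$ of rows, in order of size, **do**
> &emsp; $f(S):=\min\{c(S')+f(S\setminus S') : \emptyset\ne S'\subseteq S,\ S'\text{ connected}\}$.
> Return the partition that attains $f$ on the set of all rows.

Algorithm 1: Exact solution of the local problem.

With $k$ parents, the algorithm examines at most $3^{2^k}$ pairs $(S,S')$. Running it for all nodes and parent sets, followed by exact DAG search (Silander and Myllymäki, 2006), finds a BIC-optimal LDAG in time $2^{O(2^n)}\mathrm{poly}(N)$. This is nearly the best possible.

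**Theorem 5** *Let the penalty satisfy $0<\lambda\le\ln N$, and consider data sets of $N=O(n^32^n)$ records over $n$ binary variables.*

*a) Finding an optimal LDAG is NP-hard. Under ETH, it cannot be done in time $2^{o(2^n/n)}$.*

*b) For every $\varepsilon>0$, it is NP-hard to find an LDAG whose score is within $\lambda2^{(1-\varepsilon)n}$ of the optimum.*

*Both claims also hold when the order of the variables is prescribed, and for the local problem of one node with $n-1$ parents.*

The theorem covers BIC and AIC. It also covers the local problem for the mixed penalty of Hyttinen et al. (2018), provided the number of parts has positive weight. Their additional term is constant once the parent set is fixed.

## 5. Exact Learning from Sampled Data

The data in Theorem 5 have prescribed counts and empty rows. One might expect samples from a compact, strictly positive network to be easier. The next theorem shows that they need not be.

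**Theorem 6** *Assume randomized ETH. Fix a rational $\delta\in(0,1/20]$ and $0<\beta<1-1/\log_2(1/\delta)$. No randomized algorithm with running time $2^{2^{\beta n}}\mathrm{poly}(N)$ returns a BIC-optimal LDAG with probability at least $1/2$ whenever it is given $N$ independent samples from a network in $\mathcal C(n,\delta)$.*

*This remains true for instances with $N=2^{O(n)}$ in which, with probability $1-o(1)$, all $2^n$ configurations are observed. It also remains true when the search is restricted to a given true causal order.*

Hyttinen et al. (2018) drew the probabilities in their simulations from $[0.05,0.95]$. For that range one may take $\beta=3/4$.

The proof has to overcome two obstacles. First, the compact network $P_\alpha$ depends on a solution that the reduction does not know. We therefore make the switches so uninformative that samples from $P_0$ can be used in its place. Second, the BIC optimum may fit sampling noise and differ greatly from the true LDAG. We show that its parts never mix the background with the other rows. The noise in those other rows can pay for only a small fraction of violated blocks, and the PCP theorem makes even such an assignment hard to find.

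## 6. Learning without Exact Optimization

We now allow any method, including greedy, stochastic and constraint-based ones. As a benchmark, let the *exhaustive estimator* return a network $\hat Q\in\mathcal C(n,\delta)$ that minimizes $H^2(\hat P,Q)=\sum(\sqrt{\hat P}-\sqrt Q)^2$.

Suppose the data come from $P\in\mathcal C(n,\delta)$. The triangle inequality gives $H(P,\hat Q)\le2H(P,\hat P)$. Bounding $H^2$ by the $\chi^2$-divergence gives $\mathbb E\,H^2(P,\hat P)\le2^n/N$. Also, $\mathrm{KL}(P\|Q)\le(2+\ln\max P/Q)\,H^2(P,Q)$ (Birgé and Massart, 1998), and here $P/\hat Q\le\delta^{-n}$. Hence, for fixed $\delta>0$,
$$\mathbb E\,\mathrm{KL}(P\|\hat Q)=O(n2^n/N). \tag{3}$$

With unlimited time, $4^n$ samples thus give a network with at most $10n$ parameters and expected divergence $O(n2^{-n})$. A faster learner cannot come close to this, even with far more data.

**Theorem 7** *Assume randomized ETH. For every $\varepsilon\in(0,1)$ and integer $K\ge1$ there are $\delta,c>0$ such that no randomized algorithm achieves the following with $2^{Kn}$ samples and time $O(2^{2^{cn}})$. For every $P\in\mathcal C(n,\delta)$, it outputs with probability at least $1/2$ a network $Q$ over an LDAG of dimension at most $2^{(1-\varepsilon)n}$ with $\mathrm{KL}(P\|Q)\le2^{-\varepsilon n}$.*

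Theorem 7 requires the output to be an LDAG. Our last result places no condition on the representation. Parsimony of the labels can determine the effect of an intervention in a context that has never been observed, but computing that effect can be infeasible.

**Theorem 8** *For every integer $K\ge1$ there are $\delta,c>0$ and an infinite family of pairs $(P,r)$, where $P\in\mathcal C(n,\delta)$ and $r$ is a row of its last node $Y$, such that:*

*a) from $n^34^n$ samples, the exhaustive estimator recovers $P(Y=1|\mathrm{do}(r))$ with error less than $1/20$, with probability $1-o(1)$;*

*b) under randomized ETH, no algorithm that is given $r$ and $2^{Kn}$ samples, and runs in time $O(2^{2^{cn}})$, attains this error with probability at least $2/3$ for all pairs in the family.*

All our instances contain uninformative rows. The switches are unobserved in Theorem 5, and with high probability in Theorems 7 and 8. In Theorem 6 they are observed, but red and blue are exponentially close. Some such feature is needed to hide the true labels. Indeed, suppose the order is known, unequal adjacent rows differ by at least $\Delta$, and every row is observed a large enough multiple of $n/\Delta^2$ times. Then, by Hoeffding's inequality, comparing adjacent frequencies recovers the labels with high probability.

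## 7. Related Work

Learning with local structure goes back to Chickering et al. (1997) and Friedman and Goldszmidt (1998). Exact methods are known for LDAGs (Hyttinen et al., 2018), for decision trees (Talvitie et al., 2019) and for arbitrary partitions (Pensar et al., 2017; Leonelli, 2026). Learning ordinary Bayesian networks is NP-hard (Chickering, 1996; Chickering et al., 2004), but that hardness is compatible with algorithms polynomial in $2^n$ and $N$. For LDAGs, hardness is known for deciding implied independencies (Corander et al., 2019) and for causal identifiability (Tikka et al., 2019). Both problems take the graph as given. We know of no earlier lower bound for finding the labels.

Several ingredients of our construction come from other areas. Encoding satisfiability through disjoint connected sets is familiar for general graphs (van 't Hof et al., 2009). Benjamini et al. (2025) embed all graphs with $c2^k/k$ edges and no isolated vertices, for a constant $c>0$, as minors of the $k$-cube. Lemma 1 is in the same spirit and uses the routing of Beneš (1965), but it must also keep the wires from touching. Hardness with an entire table as input is known for DNF minimization (Allender et al., 2008). The passage from minimization to learning follows Pitt and Valiant (1988), and Decatur et al. (1999) studied gaps between statistical and computational sample sizes.

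## 8. Conclusion

Under ETH, the time needed for exact score-based learning of binary LDAGs is doubly exponential, with an exponent between $2^n/n$ and $2^n$ up to constants. The cause is the requirement that tied rows be connected, which is also what gives the ties their meaning as CSIs. Under randomized ETH, doubly exponential bounds persist for samples from compact positive networks and for approximate learners.

These results are asymptotic and concern worst-case networks, so they leave room for practical gains with five or six parents. It remains open whether the factor $n$ in the exponent can be removed, and which classes between decision trees and LDAGs can be scored in time polynomial in the table size.

## Appendix A. Proofs

Throughout, formulas are assumed to be sufficiently large.

**Proof of Lemma 1** The family has at most $2^{d-2}$ blocks, each with at most three elements. Hence there is a permutation $\pi$ of $\{0,1\}^d$ under which two elements of the family share their first $d-2$ coordinates exactly when they belong to the same block. Every permutation of $\{0,1\}^d$ is a composition of $2d-1$ permutations, each altering only one coordinate, and the factors can be found in time $2^{O(d)}$ (Beneš, 1965).

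We move each element $x$ through positions $\psi_0(x)=\bar x,\psi_1(x),\dots,\psi_T(x)$ in $\{0,1\}^{d+3}$. Step $t$ rewrites a single coordinate $j_t$, the same for all elements. We maintain the following property:

(∗) In step $t$, the positions of elements of different blocks differ in at least two coordinates other than $j_t$.

Write a position as $(y,p,p',s)$ with $y\in\{0,1\}^d$. Before each factor of $\pi$ is applied, the words $y$ are distinct and one of the two check bits, say $p$, equals $\mathrm{par}(y)$. If the factor alters coordinate $i$, we take three steps: set $s:=y_i$, apply the factor to $y$, and set $p':=\mathrm{par}(y)$.

The first step leaves $(y,p)$ untouched, and the other two leave $(y_{-i},s,p)$ untouched. In both cases these are distinct words of even weight, so (∗) holds. The bits $p$ and $p'$ then exchange roles.

After the last factor, set $s:=\mathrm{par}(y_1,\dots,y_{d-2})$. Here (∗) holds because $y$ and its check bit are untouched. Finally, set $y_{d-1},y_d,p,p'$ to zero one at a time. Now (∗) holds because the even-weight words $(y_1,\dots,y_{d-2},s)$ differ between blocks. We have taken $3(2d-1)+5=T$ steps, and $\psi_T$ is constant on each block.

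Let $W_b$ consist of the points
$$(\gamma_0,\psi_0(x)),\quad(\gamma_t,\psi_{t-1}(x)),\quad(\gamma_t,\psi_t(x))\qquad(x\in b,\ 1\le t\le T).$$
Each element contributes a path, and the paths of one block have a common endpoint. This proves claims 1 and 3.

For claim 2, take points of different wires with first components $\gamma_t$ and $\gamma_{t'}$, where $t\le t'$. If $t'=t$, their positions are at distance at least two, by (∗) or, for $t=0$, by parity. If $t'=t+1$, the second position is within distance one of a position of the same element at time $t$. So the two positions differ, as do the first components. If $t'\ge t+2$, the first components are at distance at least two, since the path is induced. ■

**Proof of Lemma 2** Take a wire row, so that $a=e_j$. Flipping a coordinate of $u$ or $v$ gives an ordinary background row. Flipping a coordinate of $g$ or $z$ gives a row of the same wire or an ordinary filler row, by claim 2 of Lemma 1. Flipping a coordinate of $a$ gives an ordinary filler row unless the result has $a=0$ and $g=\gamma_0$. In that case it is the switch of an element of the block, by claim 3.

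Suppose $\alpha$ satisfies all blocks. The plates are subcubes, every switch is adjacent to both plates, and every wire is adjacent to a switch of its own color. So the red rows are connected, and so are the blue rows.

The gray rows with $u=111$ form a subcube. The rows with $u=000$ and $v\ne1\cdots1$ are gray and connected, and every gray core row is adjacent to one of them. In $U_j$, every row with $z_{2j-1}\ne z_{2j}$ is adjacent to both subcubes $z_{2j-1}z_{2j}=00$ and $z_{2j-1}z_{2j}=11$. Each guard color is therefore connected. This gives $2+2+6=10$ parts for $Y$.

Each coordinate of $v$ has parents $(u,a,g)$ and two parts, namely one row and its connected complement. The other $n-L-1$ variables have one part each. All entries lie in $[\delta,1-\delta]$. ■

**Proof of Lemma 3** Choose $j$ such that $X$ is neither one of the two coordinates of $u$ fixed in $U_j$ nor one of $z_{2j-1},z_{2j}$. If $X=u_i$, then $j=i$ works. Otherwise at least two values of $j$ work.

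Let $I_X$ consist of the rows that satisfy the two conditions defining $U_j$, have $Y=1$ and $z_{2j-1}z_{2j}=01$, and have at least two ones among the coordinates of $a$ other than $X$. There are at least $\frac{11}{16}2^{n-6}>2^{n-7}$ of them.

A row of $X$ specifies a value of $Y$ and two rows $r^0,r^1$ of $Y$, obtained by setting $X=0$ and $X=1$. For rows in $I_X$ and their neighbors, both $r^0$ and $r^1$ are ordinary. Such a row of $X$ thus has probability at least $2\cdot2^{1-n}/20$. Its odds for $X=1$ are $\theta(r^1)/\theta(r^0)$ if $Y=1$, and $(1-\theta(r^1))/(1-\theta(r^0))$ if $Y=0$.

For a row in $I_X$, the odds are a ratio of the two primes assigned to $U_j$. Every flip changes them:

- Flipping $Y$ moves the odds to the other side of 1.
- Flipping $z_{2j-1}$ or $z_{2j}$ makes them 1.
- Flipping a fixed coordinate of $u$ takes $r^0$ and $r^1$ out of $U_j$. They remain background rows, since $a$ has at least two ones. The odds become 1 or a ratio of two other primes.
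- Flipping any other coordinate exchanges the colors of $r^0$ and $r^1$, which inverts the odds.

All these odds belong to a fixed finite set, which gives $c_0$. ■

**Proof of Lemma 4** Let $c_1=\min(c_0,1/40)$ and $C=10/c_1^2$. Call a row of $X$ *misfit* if its probability is at least $2^{-n}/5$ and its entries under $P_\alpha$ and $Q$ differ by at least $c_1/2$. By Pinsker's inequality, there are at most $C2^n\kappa$ misfit rows. Call a row *spoiled* if it is misfit or adjacent to a misfit row. There are at most $Cn2^n\kappa$ spoiled rows.

Suppose $X\ne Y$. By Lemma 3, the entry of $Q$ in an unspoiled row of $I_X$ differs from its entries in all adjacent rows. As parts are connected, that row is a part by itself. Hence $2^{n-7}\le B$, a contradiction.

So $X=Y$. Take a violated block whose wire has no spoiled row. If the wire is red, the entries of $Q$ on it lie in $(0.7,0.8)$, while those at its switches are at least $0.8$. If it is blue, the entries on it exceed $0.8$, while those at its switches are below $0.8$. By Lemma 2, all other adjacent rows are ordinary background rows. They are not misfit, so their entries are below $1/2$.

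No part can therefore leave the wire, and the wire contains a whole part. Wires are disjoint, so at most $D+Cn2^n\kappa$ blocks are violated. ■

**Proof of Theorem 5** Given a formula with $m$ clauses, apply Section 3 to the conjunction of $R$ copies on disjoint variables, with $L=1$, $\delta=0$ and $\Delta=1/10$. The switches have probability zero, so all $P_\alpha$ have the same joint distribution. Its probabilities are multiples of $2^{1-n}/40$. Take the data set of $N=40n^32^n$ records with exactly this empirical distribution.

If the formula is satisfiable, Lemma 2 gives an LDAG of cost $\lambda(n+10)$.

Conversely, let $G$ be any LDAG, and apply Lemma 4 to a sink of $Q_G$. Since $\lambda=O(n)$, we have $Cn2^n\le N/\lambda$. Each of the other $n-1$ nodes has at least one part, so
$$B\le\mathrm{cost}(G)/\lambda-(n-1).$$
If $\mathrm{cost}(G)<\lambda(R+n-1)$, then $B<R\le2^{d-2}<2^{n-7}$. The decoded assignment violates fewer than $R$ blocks, so it gives a solution in one of the copies.

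For a), take $R=12$. An optimal LDAG then yields a solution whenever one exists. Here $2^n=\Theta(m\log m)$, so the reduction and the decoding take polynomial time, and $2^n/n=\Theta(m)$. Both assertions follow.

For b), take $R=m^\tau$ for an integer constant $\tau$ with $1/(\tau+1)<\min(\varepsilon,1)$. Then $R=2^{(\tau/(\tau+1)-o(1))n}>2^{(1-\varepsilon)n}+11$, and $2^n$ is still polynomial in $m$. If the formula is satisfiable, any LDAG within the stated error has cost below $\lambda(R+n-1)$.

The LDAG of Lemma 2 respects the order $(u,a,g,z,v,Y)$, so prescribing this order changes nothing. For the local problem of $Y$, satisfiability gives a value of at most $10\lambda$ in (2), and every partition has value at least $\lambda B$. The same choices of $R$ work. ■

**Proof of Theorem 6** We use the quasi-linear PCP theorem (Dinur, 2007), followed by the linear-size reduction to bounded occurrences (Papadimitriou and Yannakakis, 1991). Together they map, in polynomial time, a 3-CNF formula with $m$ clauses to one with $m(\log m)^{O(1)}$ clauses and boundedly many occurrences per variable. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates a constant fraction of the new clauses.

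Apply Section 3 to the new formula. Then $2^d=m(\log m)^{O(1)}$. In the unsatisfiable case, every assignment violates at least $\eta2^d$ blocks, for an absolute constant $\eta>0$.

*Parameters.* For an integer constant $A\ge1$ to be chosen below, put
$$L=\left\lceil\frac{d+4\log_2d}{\log_2(1/(2\delta))}\right\rceil,\qquad\Delta=2^{-Ad},\qquad w=d^34^{Ad},\qquad N=w2^{n-1}.$$
Then $\rho=\Theta(2^{-d}d^{-4})$ and $d=(1-1/\log_2(1/\delta)-o(1))\,n$. The BIC penalty satisfies $Ad/2\le\lambda=O(d)$. Ordinary rows have expected count $w$. Each of the $2^n$ configurations has expected count at least $w\rho/20=2^{\Omega(d)}$.

*A typical sample.* Suppose $\alpha$ satisfies all blocks, and draw $N$ samples from $P_\alpha$. Let $S$ be the set of switch, wire and plate rows. Then $|S|=O(d2^d)$, with an absolute constant. The following hold together with probability at least $0.9$:

1. The count of every configuration is within a factor $1\pm1/d$ of its expectation.
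2. Every wire row has $|\hat p_r-\theta(r)|<\Delta/4$.
3. $N\,\mathrm{KL}(\hat P\|P_\alpha)\le40\cdot2^n$, and $\sum_{r\in S}N_r\,\mathrm{KL}(\hat p_r\|\theta(r))\le40|S|$.

Item 1 has probability $1-o(1)$ by Chernoff's bound. For item 2, condition on $N_r\ge w/2$. Hoeffding's inequality bounds the failure probability of a row by $2e^{-d^3/16}$, and there are $2^{O(d)}$ rows. For item 3, bounding KL by $\chi^2$ shows that the two left-hand sides have expectations at most $2^n$ and $|S|$. Markov's inequality then applies.

*The optimum fits every row.* Fix such a sample. Let $G$ be an optimal LDAG and $X$ a sink of it. If the order is prescribed, take $X=Y$. The partition of $X$ minimizes (2) over the table of all other variables.

Separate one row $r$ from its part, and split the rest of that part into connected components. This adds at most $n-1$ parts. Using $\hat p_r$ in row $r$ and the old entries elsewhere, optimality gives
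$$2N_r(\hat p_r-q_r)^2\le N_r\,\mathrm{KL}(\hat p_r\|q_r)\le n\lambda=O(d^2). \tag{4}$$
With item 1, this shows that $q_r-P_\alpha(X=1|r)\to0$ uniformly in $r$.

*The sink is $Y$.* If $X\ne Y$, Lemma 3 now makes every row of $I_X$ a part by itself, so $\mathrm{cost}(G)\ge\lambda2^{n-7}$. But the true LDAG has cost at most $40\cdot2^n+2n\lambda$ by item 3, which is smaller because $\lambda\to\infty$. Hence $X=Y$.

*Few blocks are violated.* The entries $q_r$ tend to $3/4$ on $S$ and stay below $1/2$ on the background. Thus $S$ is a union of parts. We may replace these parts by the true red and blue parts, which contribute at most $40|S|+2\lambda$ to (2). By optimality, the number of parts inside $S$ is at most
$$2+40|S|/\lambda=2+O(2^d/A).$$
Choose $A$ so that this is less than $\eta2^d$.

On wire rows, (4) gives $|\hat p_r-q_r|=O(\Delta/\sqrt d)$. By item 2, $|q_r-\theta(r)|<\Delta/2$. If the decoded assignment violates a block, the entries on its wire and those at its switches therefore lie on opposite sides of the decoding threshold. By Lemma 2, the wire contains a whole part. So fewer than $\eta2^d$ blocks are violated.

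*The reduction.* The networks $P_\alpha$ and $P_0$ differ only on the $2^{d+3}$ switches, so
$$N\,\mathrm{KL}(P_\alpha\|P_0)=O(2^dw\rho\Delta^2)=O(1/d).$$
By Pinsker's inequality, their samples of size $N$ are at total variation distance $o(1)$.

Run the supposed algorithm on a sample from $P_0$. Accept if $Y$ is a sink of its output and the decoded assignment violates fewer than $\eta2^d$ blocks. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $1/2-0.1-o(1)$, which repetition amplifies. Finally, $N=\mathrm{poly}(m)$, and $2^{\beta n}=o(m)$ by the bound on $\beta$. This contradicts randomized ETH. ■

**Proof of Theorem 7** Choose an integer $\tau\ge1$ with $(\tau/(\tau+1))^2>1-\varepsilon/2$. Given a formula with $m$ clauses, apply Section 3 to $R=m^\tau$ disjoint copies, with
$$\Delta=1/10,\qquad L=\lceil d/\tau\rceil,\qquad2\delta=2^{-3(K+1)\tau}.$$
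Then $2^d=\Theta(m^{\tau+1})$ and $n=(1+1/\tau+o(1))d\le3d$. It follows that $R\ge2^{(1-\varepsilon/2)n}$ and $\rho\le2^{-(K+1)n}$.

A sample of size $2^{Kn}$ contains a switch row with probability at most $2^{-n}$. Samples from $P_0$ and from any $P_\alpha$ are therefore at total variation distance at most $2^{-n}$.

Run the learner on a sample from $P_0$. If some $\alpha$ satisfies all blocks, then with probability at least $1/2-2^{-n}$ the output meets the guarantee for $P_\alpha$. In Lemma 4 we then have $B=O(n2^{(1-\varepsilon)n})<R<2^{n-7}$. So decoding gives a solution in one of the copies, which we can verify. For $c<1/(3\tau+3)$, the total time is $2^{o(m)}$, contradicting randomized ETH. ■

**Proof of Theorem 8** Apply Section 3 to a formula with exactly one solution, with $\Delta=1/10$, $L=d$ and $2\delta=2^{-3(K+1)}$. Let $\alpha$ be the unique assignment satisfying all blocks. The family consists of all such networks $P_\alpha$, each paired with the switch $r$ of any element. Since $r$ fixes all variables other than $Y$, the effect $P_\alpha(Y=1|\mathrm{do}(r))$ equals $\theta(r)$.

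For a), equation (3) and Markov's inequality give $Cn2^n\mathrm{KL}(P_\alpha\|\hat Q)<1$ with probability $1-o(1)$. By Lemma 4 and its proof, $Y$ is then a sink of $\hat Q$ and no row is misfit.

Choose ten ordinary rows: one in each plate, one of each guard color, and one gray row for each of $u=000$ and $u=111$. Those of different colors have different entries in $\hat Q$. The two gray rows also lie in different parts, since all rows adjacent to the region $u=111$ are ordinary guard rows. As $Y$ has at most ten parts in $\hat Q$, every part contains a chosen row.

Thus every part that meets a wire also leaves it. As in the proof of Lemma 4, it can leave only through a switch whose decoded value satisfies the block. The decoded assignment therefore satisfies all blocks and equals $\alpha$.

Under $\alpha$, each true element is the only satisfying element of its block in family 2. Each false element is the only satisfying element of its block in family 3. So the switch of every element shares a part with a wire row of its own color, and its entry has error less than $c_1/2<1/20$.

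For b), we use the randomized polynomial-time reduction of Valiant and Vazirani (1986). It keeps unsatisfiable 3-CNF formulas unsatisfiable, and maps a satisfiable one to a uniquely satisfiable one with probability at least $1/\mathrm{poly}(m)$.

Build $P_0$ from the resulting formula. As in the previous proof, $\rho\le2^{-(K+1)n}$, so its samples can replace those of $P_\alpha$ with error at most $2^{-n}$. An estimate with error less than $1/20$ distinguishes red from blue. If the formula is uniquely satisfiable, a majority over $O(n)$ independent runs for each switch therefore recovers $\alpha$ with high probability. We verify the result, and repeat the whole procedure $\mathrm{poly}(m)$ times. Since $2^n=\mathrm{poly}(m)$, this decides satisfiability in time $2^{o(m)}$ when $c$ is small enough, contradicting randomized ETH. ■
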